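\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Instability Theorem for Energy Storage Duopolies in Wholesale Electricity Markets: A~Short~Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When surplus renewable energy must be stored, the price bids of competing storage firms may cycle forever. Navon, Belikov, Orda and Levron gave a sufficient condition for such cycling, with a proof that consists of seven lemmas and an induction along the sequence of bids. Here, we give a self-contained proof that rests on two inequalities. As in their analysis, there are two initially empty storage systems, one surplus period, more joint capacity than surplus, and discrete bids under a price cap. We show that if, for each firm, the cap times the ratio of its guaranteed share of the surplus to its maximal share exceeds an explicit constant, then the game has no pure Nash equilibrium. The best-response algorithm therefore loops from every initial bid. The constant is proportional to the number of time steps, and an example shows that such growth cannot be avoided in general.
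\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onventional} power plants cannot run below a minimal output. When solar generation pushes the net load under this level, and curtailment is unavailable, the system operator has to buy storage at whatever price is asked. A storage firm can then undercut its rival and be used fully, or it can bid the price cap and take the energy that its rival has no room for.

The tension between these two options is the classical source of price cycles, identified by Edgeworth \cite{Edgeworth} and later studied in a dynamic game in \cite{MaskinTirole}. Several works carry capacity-constrained price competition over to electricity markets. For example, the authors of \cite{Fabra} analyze pay-as-bid auctions between two generators, and the authors of \cite{Taylor} compute the mixed equilibrium of two storage firms that are dispatched in merit order. Discrete prices need separate attention, since a price grid can create pure equilibria \cite{DeFrancesco}. On a fine enough grid, however, unsold supply is incompatible with a pure equilibrium in the static model of \cite[Prop.~3.2]{Babaioff}.

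The closest work is that of Navon, Belikov, Orda and Levron \cite{Navon}. In their model the operator optimizes generation and storage jointly over a whole day, so a merit order has to be derived. Their main result, \cite[Thm.~1]{Navon}, reads as follows in the notation of Section~\ref{sec:analysis}. There is a constant $c_{\min}$ such that the best-response algorithm enters an infinite loop whenever
\[
c_{\min}<\frac{E_{m,\min}}{E_{m,\max}}\,c_{\max},\qquad m=1,2,
\]
and the first bid is at least $c_{\min}+\delta$. Their proof describes the optimal dispatch at every time step, using a perturbation argument and the Karush--Kuhn--Tucker conditions. It then derives a formula for the best response, and follows the bids by an induction with several cases. We know of no other proof.

In this study, we prove the theorem without multipliers, a best-response formula, or an induction. The contributions are the following.
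\begin{itemize}
\item We compare an optimal dispatch with one explicit alternative. The resulting inequality, \eqref{eq:key}, gives the merit order at high bids. Together with an elementary bound, it replaces Lemmas~1--6 of \cite{Navon}.
\item We add up the two firms' conditions that undercutting is unprofitable. The resulting inequality, \eqref{eq:sum}, excludes a pure equilibrium, and the loop follows because there are finitely many bids. This replaces Lemma~7 and the induction. The undercutting idea is Edgeworth's, and its use on a grid is close to \cite{Babaioff}.
\item We obtain an explicit $c_{\min}$, independent of $c_{\max}$, and need no condition on the first bid. We also account for deviations to bids below $c_{\min}$, which the proof in \cite{Navon} does not examine.
\end{itemize}
Two conditions that \cite{Navon} uses inside its proofs are listed here as assumptions: the surplus occurs in one block of time, and the two firms have some spare capacity. The statement is false without either of them. No cited result is used in our proof.

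Section~\ref{sec:prob} sets out the model, and Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:examples} tests the assumptions and the constant on three examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:prob}

We use the two-firm model of \cite{Navon}. Throughout, $m\in\{1,2\}$ is a firm and $n$ is its rival. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

\subsection{System Model}

The time steps are $k=0,\ldots,K-1$, each of length $\Delta$. The system has three components:
\begin{itemize}
\item \textbf{Net Load}. A known signal $p_{L,k}$.
\item \textbf{Conventional Power Plants}. Their output is at least $p_{g,\min}$. Their cost $c_g$ is nondecreasing, convex and differentiable on $[p_{g,\min},\infty)$. This includes the increasing quadratic cost of \cite{Navon}.
\item \textbf{Energy Storage Systems}. System $m$ is initially empty and has capacity $e_{m,\max}>0$. The power flowing into it is $p_{m,k}$. We put $\kappa_m=e_{m,\max}/\Delta$.
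\end{itemize}

\subsection{Power System Operator Optimization Problem}

Denote the surplus, the joint storage intake, and the total charge of system $m$ by
\[
s_k=p_{g,\min}-p_{L,k},\quad u_k=p_{1,k}+p_{2,k},\quad q_m=\sum_k p_{m,k}^+ .
\]
Given positive price bids $c_1,c_2$, the operator chooses a dispatch $(p_{m,k})$ that solves
\begin{align}
\min\quad &\sum_k c_g(p_{L,k}+u_k)+c_1q_1+c_2q_2 \label{eq:obj}\\
\text{s.t.}\quad &u_k\ge s_k\quad\text{for all }k, \label{eq:floor}\\
&0\le\sum_{j\le k}p_{m,j}\le\kappa_m\quad\text{for all }m,k, \label{eq:cap}\\
&\sum_k p_{m,k}=0\quad\text{for all }m. \label{eq:period}
\end{align}
The formulation in \cite{Navon} has variables $p_{chg,m,k}\ge p_{m,k}^+$ in place of $p_{m,k}^+$. They carry a positive price and have no other constraint, so they equal $p_{m,k}^+$ at an optimum.

We assume that the problem is feasible, so that an optimum exists by compactness. Any fixed rule may be used to select among optimal dispatches.

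\subsection{Energy Storage Firms' Optimization Problem}

Firm $m$ picks a bid $c_m\in\{\delta,2\delta,\ldots,c_{\max}\}$ to maximize its profit $c_mq_m$. Here $q_m$ is taken from the operator's dispatch for the bids $(c_1,c_2)$.

\subsection{Game Model}

A pure Nash equilibrium (NE) is a pair of bids, each of which is a best response to the other. In each round of the \emph{best-response algorithm}, firm 2 and then firm 1 switch to their lowest best response to the rival's current bid. The algorithm stops when a round changes neither bid.

\section{Formal Analysis}\label{sec:analysis}

\subsection{Definitions}

\begin{itemize}
\item The surplus period is $K_{absorb}=\{k: s_k\ge0\}$. The total surplus, called $E_{absorb}$ in \cite{Navon}, is $E=\sum_{k\in K_{absorb}}s_k$.
\item The maximal and the guaranteed shares of firm $m$ are
\begin{align*}
E_{m,\max}&=\min(E,\kappa_m),\\
E_{m,\min}&=(E-\kappa_n)^+=E-E_{n,\max}.
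\end{align*}
\item The spare capacity is
\[
\sigma=E_{1,\max}+E_{2,\max}-E=E_{m,\max}-E_{m,\min}\le E.
\]
\item The marginal cost at peak net load is
\[
\theta=c_g'\bigl(\max_k p_{L,k}\bigr)\ge0 .
\]
It is defined because \eqref{eq:floor} and \eqref{eq:period} force $s_k\le0$ for some $k$.
\end{itemize}

\subsection{Assumptions}

\begin{itemize}
\item \textbf{(A1)} $E>0$, and $K_{absorb}=\{k_1,\ldots,k_2\}$ is a block of consecutive steps.
\item \textbf{(A2)} $\sigma>0$, that is, $\kappa_1+\kappa_2>E$.
\end{itemize}
In \cite{Navon} the net load is assumed to fall below $p_{g,\min}$ and to meet it exactly twice, and Lemmas~5 and~6 there use this in the sense of (A1). The proof of Theorem~1 there assumes $c_{\max}-2\delta\ge c_{\max}E_{m,\min}/E_{m,\max}$, which implies (A2).

\subsection{Instability Theorem}

Lemma~\ref{lem:bounds} bounds the usage of a storage system at arbitrary bids, and Lemma~\ref{lem:merit} gives the merit order at high bids.

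\begin{lemma}\label{lem:bounds}
Under (A1), every feasible dispatch satisfies $E_{m,\min}\le q_m\le K\kappa_m$.
\end{lemma}

\begin{proof}
By \eqref{eq:cap}, the net intake of system $m$ over any run of consecutive steps is at most $\kappa_m$. Applying this to single steps gives the upper bound. Over $K_{absorb}$, the two systems take in at least $E$ by \eqref{eq:floor}, and system $n$ takes in at most $\kappa_n$. Hence $q_m\ge(E-\kappa_n)^+$.
\end{proof}

\begin{lemma}\label{lem:merit}
Assume (A1), (A2) and $\theta<c_m\le c_n$. Then every optimal dispatch has $q_1+q_2=E$. If $c_m<c_n$, it also has $q_m=E_{m,\max}$.
\end{lemma}

\begin{proof}
We compare an optimal dispatch with one that stores only the surplus. After step $k_2$ the systems hold at least $E$, and they end empty. Moreover, $q_m=\sum_kp_{m,k}^-$ by \eqref{eq:period}. Therefore
\begin{equation}\label{eq:D}
E\le D:=\sum_{k>k_2}u_k^-\le\sum_k u_k^-\le q_1+q_2 .
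\end{equation}
Define a new joint intake by
\[
v_k=\begin{cases}
0, & k<k_1,\\
s_k, & k_1\le k\le k_2,\\
-(E/D)\,u_k^-, & k>k_2 .
\end{cases}
\]
Each $v_k$ lies between $0$ and $u_k$. Outside $K_{absorb}$ both of these numbers are at least $s_k$, so $v_k\ge s_k$ for all $k$. The partial sums of $v$ rise from $0$ to $E$ and then fall to $0$. Give system $m$ the fraction $E_{m,\max}/E$ of $v$, and give system $n$ the remaining fraction $E_{n,\min}/E$. This dispatch has total charges $E_{m,\max}\le\kappa_m$ and $E_{n,\min}\le E_{n,\max}\le\kappa_n$, so it is feasible.

At every step,
\[
c_g(p_{L,k}+v_k)-c_g(p_{L,k}+u_k)\le\theta\,(u_k^--v_k^-).
\]
Indeed, if $u_k\ge0$, generation does not increase and the right side is zero. If $u_k<0$, generation increases by $u_k^--v_k^-$ to a level of at most $p_{L,k}$, below which $c_g'\le\theta$. Since $\sum_kv_k^-=E$, \eqref{eq:D} shows that the total generation cost increases by at most $\theta(q_1+q_2-E)$. Optimality of the original dispatch thus gives
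\[
c_mq_m+c_nq_n\le c_mE_{m,\max}+c_nE_{n,\min}+\theta(q_1+q_2-E).
\]
As $E_{m,\max}=E-E_{n,\min}$, this is the same as
\begin{equation}\label{eq:key}
(c_m-\theta)(q_1+q_2-E)+(c_n-c_m)(q_n-E_{n,\min})\le0 .
\end{equation}
Both terms are nonnegative, by \eqref{eq:D} and Lemma~\ref{lem:bounds}, so both vanish. Hence $q_1+q_2=E$. If $c_m<c_n$, then also $q_n=E_{n,\min}$, and so $q_m=E_{m,\max}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{theo:main}
Assume (A1) and (A2), and let
\[
c_{\min}=K\gamma,\qquad\text{where }\gamma=\theta+\frac{2\delta E}{\sigma}.
\]
If
\begin{equation}\label{eq:hyp}
c_{\min}<L_m:=\frac{E_{m,\min}}{E_{m,\max}}\,c_{\max},\qquad m=1,2,
\end{equation}
then the game has no pure NE, and the best-response algorithm enters an infinite loop from any initial bids.
\end{theorem}

\begin{proof}
\emph{Step 1: every best response exceeds $\gamma$.} By \eqref{eq:hyp}, $E_{n,\min}>0$, so $E_{m,\max}=\kappa_m$. By Lemma~\ref{lem:bounds}, a bid $c_m\le\gamma$ earns at most $K\gamma\kappa_m$, whereas the bid $c_{\max}$ earns at least $c_{\max}E_{m,\min}=L_m\kappa_m>K\gamma\kappa_m$.

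\emph{Step 2: no NE has both bids above $\gamma$.} Suppose that $(c_1,c_2)$ is such an NE, and let $w_m=E_{m,\max}-q_m$ be the unused share of firm $m$. Lemma~\ref{lem:merit} gives $q_1+q_2=E$. Hence $w_1+w_2=\sigma$, and $w_m=q_n-E_{n,\min}\ge0$ by Lemma~\ref{lem:bounds}.

Since $\gamma\ge\theta+2\delta$, the bid $c_n-\delta$ is admissible and exceeds $\theta$. By Lemma~\ref{lem:merit}, it would earn firm $m$ the profit $(c_n-\delta)E_{m,\max}$. This cannot exceed the equilibrium profit $c_m(E_{m,\max}-w_m)$, so
\[
c_m-c_n+\delta\ge\frac{c_mw_m}{E_{m,\max}}\ge\frac{c_mw_m}{E}.
\]
Adding these inequalities for $m=1,2$ gives the contradiction
\begin{equation}\label{eq:sum}
2\delta\ge\frac{c_1w_1+c_2w_2}{E}>\frac{\gamma\sigma}{E}\ge2\delta .
\end{equation}

\emph{Step 3: the loop.} By Steps 1 and 2 there is no pure NE. A round of the algorithm maps the finite set of bid pairs to itself, and a fixed point of this map would be an NE. Hence every run ends in a cycle of length at least two.
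\end{proof}

The constant $c_{\min}$ depends on neither $c_{\max}$ nor the initial bids, so this completes the proof of \cite[Thm.~1]{Navon}. The term $2\delta E/\sigma$ makes precise the requirement $c_{\min}\gg\delta$ in the proof of \cite[Lemma~7]{Navon}. The rest of the article is supplementary.

\begin{remark}[Shape of the loop]
Under the hypotheses of Theorem~\ref{theo:main}, all bids exceed $\gamma$ after the first round. Against such a bid $c_n$, Lemma~\ref{lem:merit} shows that the profit of firm $m$ is strictly increasing over the bids in $(\theta,c_n)$, and also over those in $(c_n,c_{\max}]$. Its reply is therefore $c_n-\delta$, $c_n$ or $c_{\max}$. A nonconstant periodic sequence must rise somewhere. So the bids descend in steps of at most $\delta$ and return to $c_{\max}$ infinitely often, which is the sawtooth described in \cite{Navon}.
\end{remark}

\begin{remark}[A condition on one firm]
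With a larger constant, it is enough that \eqref{eq:hyp} holds for one firm. This allows the case $\kappa_1>E>\kappa_2$, which \cite{Navon} uses as an illustration. Assume (A1) and (A2), and let $R=K\max_j(\kappa_j/E_{j,\max})$, so that $q_j\le RE_{j,\max}$ for both firms. Suppose that $L_m>R(R\gamma+\delta)$ for one $m$. At an NE, comparison with the bid $c_{\max}$ gives $c_m\ge L_m/R>R\gamma+\delta$. By undercutting, firm $n$ can earn more than $R\gamma E_{n,\max}$, so $c_n>\gamma$ as well. Step~2 excludes such an NE, and Step~3 gives the loop.
\end{remark}

\begin{remark}[Excluding low bids]
The proof of \cite[Lemma~7]{Navon} compares only bids in $[c_{\min},c_{\max}]$. If the firms are confined to this range, then Theorem~\ref{theo:main} holds for every grid point $c_{\min}\ge\gamma$, with no factor $K$. Indeed, Lemmas~\ref{lem:bounds} and~\ref{lem:merit} then give $q_m=E-q_n\le E_{m,\max}$, so every best response is at least $L_m>c_{\min}$. Undercutting it by $\delta$ is admissible, and Steps~2 and~3 apply unchanged.
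\end{remark}

\section{Numerical Examples}\label{sec:examples}

In all three examples $p_{g,\min}=0$ and $c_g(x)=\frac12x^2+1$, and the net load equals $p_{g,\min}$ exactly twice.

\emph{Assumption (A1) cannot be dropped.} Take the net load $(0,-3,0,3,-3,3)$ and $\kappa_1=\kappa_2=4$, so that $E=6$ and $L_m=c_{\max}/2$. The constraints force $u_k=s_k$, and either system can supply this intake alone. The cheaper firm therefore receives all six units, and its rival receives none. With an even split at equal bids, the algorithm descends to $(\delta,\delta)$ and stops, however large $c_{\max}$ is.

\emph{Assumption (A2) cannot be dropped.} Take the net load $(0,-2,0,2)$ and $\kappa_1=\kappa_2=1$, so that $\sigma=0$ and $L_m=c_{\max}$. Only one dispatch is feasible, and it has $q_1=q_2=1$. The algorithm stops at $(c_{\max},c_{\max})$, however large $c_{\max}$ is.

\emph{The constant must in general grow linearly with $K$.} For an integer $N>12$, let the net load consist of $N$ copies of $(5,95)$ followed by $(0,-3,0,95)$. Take $\kappa_1=\kappa_2=2$, $\delta=20$ and $c_{\max}=20(N-1)$. Then (A1) and (A2) hold, and
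\[
K=2N+4,\quad \theta=95,\quad \gamma=215,\quad L_m=5K-30 .
\]
Call a step with net load $95$ a peak. Since $|u_k|\le4$, the marginal generation cost lies in $[91,99]$ at peaks and is at most $9$ elsewhere. Fix any bid of firm $n$ and consider an optimal dispatch.
\begin{itemize}
\item Let $c_m\le80$. Move a small amount $\varepsilon$ of the intake of system $m$ from a peak to an adjacent step. This saves at least $82\varepsilon$ in generation and adds at most $80\varepsilon$ in payments, so it must be blocked by \eqref{eq:cap}. Hence system $m$ is full just before each of the first $N$ peaks and empty just after it. It charges exactly $2N$ in the first $2N$ steps.
\item Let $c_m\ge100$. Generation is at least $1$ in the first $2N$ steps. If system $m$ charged there, a small amount $\varepsilon$ of that charge could be canceled together with $\varepsilon$ of its next discharge, saving at least $(100-99)\varepsilon$. So it does not charge in these steps.
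\end{itemize}
The last four steps add at most $8$ to $q_m$. Thus the bid $80$ earns at least $160N$, a lower bid earns at most $60(2N+8)<160N$, and a higher bid earns at most $8c_{\max}<160N$. The algorithm stops at $(80,80)$ from any start. Any valid constant for this system is therefore at least $5K-30$, while Theorem~\ref{theo:main} gives $215K$. In particular, the bid level above which storage is used only for balancing cannot by itself serve as $c_{\min}$ when lower bids are allowed.

\section{Conclusion}\label{sec:conclusion}

We gave a short proof of the instability theorem of \cite{Navon} for two initially empty storage systems with spare capacity and one surplus period. One comparison of dispatches shows that bids above the peak marginal cost are served in merit order. Under condition \eqref{eq:hyp} all best responses lie in this range, and at any pair of such bids some firm gains by undercutting. The game then has no pure equilibrium, so the best-response algorithm must cycle. The factor $K$ in our constant allows for net loads with many peaks, and it would be useful to find the best constant for daily profiles with only one or two.

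\end{document}
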